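# Global Distortion Bounds for Constant-Gain CLVQ with Positive Lipschitz Densities on Convex Bodies, and Quantile Regression on Growing Grids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Charlier, Paindaveine and Saracco (2016) estimate multiple-output regression quantiles on a grid computed by Competitive Learning Vector Quantization (CLVQ). Their consistency theorem fixes the grid size $N$ and assumes that CLVQ finds an optimal grid. We prove distortion bounds for CLVQ that hold in every dimension, for every $N$ and from every initial grid. The stimuli have a positive Lipschitz density on a convex body of $\mathbb R^d$, and the gain is a constant $\delta\in(0,1]$. For any $\kappa<\delta$, the expected quadratic distortion after $n$ steps is at most $C(N^{-1}+(N/n)^{1/4})^{\kappa/d}$. A bound on time averages also covers dependent and drifting stimuli. The exponent is below the optimal $2/d$, but once $n\ge N^5$ a typical cell has radius $O(N^{-1/d})$, as in an optimal grid. The proofs rest on a new Lyapunov function, a constrained potential energy. Under continuity and uniqueness conditions on the model, the resulting quantile estimators are consistent in measure whenever $N\to\infty$ and $N\log n/n\to0$.

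## 1 Introduction

Quantization-based regression replaces a covariate $X\in\mathbb R^d$ by its nearest point in a grid of size $N$, and pools the responses within each cell. Charlier et al. (2015) used this device for conditional quantiles. Charlier et al. (2016), hereafter CPS16, extended it to multivariate responses. CPS16 show that optimal grids approximate the target as $N\to\infty$. They also show that, for fixed $N$, their estimator converges to this approximation, assuming that the CLVQ algorithm converges to an optimal grid. They leave the joint limit open, because the convergence theory of CLVQ concerns fixed $N$.

The question behind this gap is whether CLVQ produces a fine grid when it is given many points. For decreasing gains, the known theorems give convergence to stationary grids under various conditions (Pagès, 1998; Dasgupta et al., 2022). Stationary grids can be very poor. For the uniform law on the unit square, the points $((2i-1)/(2N),1/2)$ form a stationary grid whose distortion exceeds $1/12$ for every $N$.

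For constant gain, Bouton and Pagès (1997) studied ergodicity and the small-gain limit of the invariant law, again for fixed $N$. Large grids were considered by Caglioti et al. (2015, 2018) for the deterministic gradient flow, on an interval and near the planar hexagonal lattice. CLVQ with unit gain is the greedy $k$-server rule, which Anagnostopoulos et al. (2010) analyzed on the circle. On the statistical side, results are available for globally optimal empirical grids (Lugosi and Nobel, 1996) and for untrained random grids (Bettinger et al., 2026). We know of no earlier result showing that the long-run distortion of constant-gain CLVQ tends to zero as $N\to\infty$ when $d\ge2$, even for the uniform law on a square.

We prove this, with a polynomial rate and in finite time, for positive Lipschitz densities on convex bodies. The algorithm is not modified and the initial grid is arbitrary. The main observation is that the second-order effect of the gain makes grid points repel each other. Up to a short-range error, a suitable potential with singularity $r^{-\beta}$, centered at a grid point, decreases in expectation as soon as $\beta>d-\delta$. Since $\delta>0$, this range contains locally integrable singularities, for which the short-range error is small.

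Section 2 states the distortion bounds, and Section 3 applies them to regression quantiles. Section 4 summarizes the results and says what remains open. The proofs are in three appendices.

## 2 CLVQ with a growing number of points

### 2.1 The algorithm considered

We work under the following condition.

**Assumption (A)** (i) The support $S$ of $P_X$ is a compact convex subset of $\mathbb R^d$ with nonempty interior. (ii) $P_X$ has a positive density on $S$ whose logarithm is $\Lambda$-Lipschitz, for some $\Lambda>0$.

A grid is a point $\gamma=(x_1,\dots,x_N)$ of $S^N$; repeated components are allowed. The cell $C_i$ consists of the points of $S$ whose nearest component is $x_i$, ties going to the smallest index. Put

$$e(\xi)=\min_i|\xi-x_i|^2,\qquad D(\gamma)=\mathrm E[e(X)],\qquad R_i(\gamma)=\sup_{\xi\in C_i}|\xi-x_i|,$$

with $R_i=0$ for an empty cell. The function $\sqrt e$ is 1-Lipschitz. Moreover, $|B(\xi,r)\cap S|\ge cr^d$ for $\xi\in S$ and $r\le\operatorname{diam}S$. Hence the distortion $D$ controls the largest cell:

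$$\max_iR_i(\gamma)^{d+2}\le C\,D(\gamma).\tag{2.1}$$

Given stimuli $\xi^1,\xi^2,\dots$ and deterministic gains $\delta_t\in(0,1]$, CLVQ obtains $\gamma^t$ from $\gamma^{t-1}$ by the replacement

$$x_i\ \longmapsto\ x_i+\delta_t(\xi^t-x_i),\qquad\text{where }\xi^t\in C_i.$$

For independent stimuli with law $P_X$, the usual descent argument gives

$$\mathrm E[D(\gamma^t)\mid\gamma^{t-1}]\le(1+\delta_t^2)\,D(\gamma^{t-1}).\tag{2.2}$$

This guarantees no improvement on the initial grid, and for a constant gain the resulting bound grows exponentially with $t$.

### 2.2 Distortion bounds

Fix $0<\kappa<\delta\le1$. Unless otherwise stated, $c$ and $C$ are positive constants that depend only on $S,\Lambda,\delta$ and $\kappa$. They never depend on $N$, $n$ or the initial grid.

The first result concerns time averages. It allows the law of the stimuli to change with time and to depend on the past (see Appendix A for the proof).

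**Theorem 2.1.** *Let Assumption (A) hold and let $\delta_t\in[\delta,1]$ for all $t$. Assume that, given the past, each $\xi^t$ has a positive density on $S$ with $\Lambda$-Lipschitz logarithm. Then, for all $N,n\ge1$, $\gamma^0\in S^N$ and $y\ge0$,*

$$\frac1n\sum_{t=0}^{n-1}D(\gamma^t)\le C\left(\frac1N+\sqrt{\frac{1+y}{n}}\right)^{\kappa/d}$$

*with probability at least $1-e^{-y}$.*

In particular, the number of steps needed to reach a given accuracy on average stays bounded as $N\to\infty$. Regression estimators use the final grid, which is the subject of the next two results (see Appendix B).

**Theorem 2.2.** *Let Assumption (A) hold, let $\delta_t=\delta$ for all $t$, and let the stimuli be independent with law $P_X$. Then, for all $N,n\ge1$ and $\gamma^0\in S^N$,*

$$\mathrm E[D(\gamma^n)]\le C\left(\frac1N+\Big(\frac Nn\Big)^{1/4}\right)^{\kappa/d}.$$

*Consequently, every invariant probability $\nu$ of the algorithm satisfies $\int D\,d\nu\le CN^{-\kappa/d}$.*

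**Theorem 2.3.** *Under the assumptions of Theorem 2.2, if $n\ge N^5$, then*

$$\mathrm E\bigg[\frac1N\sum_{i=1}^N\big(N^{1/d}R_i(\gamma^n)\big)^\kappa\bigg]\le C.$$

The expected proportion of cells with radius above $KN^{-1/d}$ is therefore at most $CK^{-\kappa}$. Here $N^{-1/d}$ is the order of the radii in an optimal grid (Gruber, 2004). The few larger cells could still carry most of the mass. So this does not give the optimal distortion, which is of order $N^{-2/d}$ (Graf and Luschgy, 2000).

Some condition on the support is needed. If it consists of two distant cubes and the initial grid has exactly one point in one of them, no other point ever enters that cube.

Some lower bound on the gains is needed too. Start with all points at the same place. At most $C\sum_{t\le n}\delta_t$ of them can travel further than $(\operatorname{diam}S)/8$, so

$$D(\gamma^n)\ge c\Big(1+\sum_{t\le n}\delta_t\Big)^{-2/d},$$

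with $c$ depending only on $S$ and $\Lambda$. The classical gain $1/t$ thus gives at best a logarithmic rate uniformly over initial grids. On the other hand, (2.2) shows that the bound of Theorem 2.2 survives a subsequent phase of square-summable gains, up to the factor $\prod_t(1+\delta_t^2)$ over that phase.

## 3 Sample quantization-based multiple-output quantiles

### 3.1 Definition of the estimator

Let $Y$ take values in $\mathbb R^m$. Fix an order $\alpha\in(0,1)$ and a unit vector $u$, and let the columns of $\Gamma_u$ complete $u$ to an orthonormal basis. For $q=(a,b)\in\mathbb R\times\mathbb R^{m-1}$, put

$$L(q,y)=\rho_\alpha(u'y-b'\Gamma_u'y-a),\qquad G_q(x)=\mathrm E[L(q,Y)\mid X=x],$$

where $\rho_\alpha(z)=z(\alpha-\mathbb 1_{z<0})$. The quantile coefficient $q_x$ studied in CPS16 minimizes $q\mapsto G_q(x)$.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$. The estimator is computed as follows.

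(S1) Choose any initial grid in $S^N$. It may depend on $X_1,\dots,X_{\lfloor n/2\rfloor}$ and on randomness independent of the sample. Run CLVQ with constant gain $\delta$ and stimuli $X_1,\dots,X_n$. Let $C(x)$ be the cell of the final grid that contains $x$.

(S2) Let $\hat q_x$ be a measurable minimizer of $q\mapsto\sum_{i=1}^nL(q,Y_i)\mathbb 1_{X_i\in C(x)}$.

Step (S2) is that of CPS16. Step (S1) differs from theirs in the constant gain and in the initialization. We also write $\tilde q_x$ for a minimizer of $\int_{C(x)}G_q(z)P_X(dz)$, the population approximation attached to the computed grid. Arbitrary values are used when a minimizer does not exist.

### 3.2 Consistency with a growing grid

**Assumption (B)** (i) The conditional law of $Y$ given $X=x$ has a finite first moment and is continuous in $x\in S$ for the Wasserstein distance of order one. (ii) For every $x\in S$, the minimizer $q_x$ exists and is unique.

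This holds in the location-scale model of CPS16, under their assumptions. The following result is proved in Appendix C.

**Theorem 3.1.** *Let Assumptions (A) and (B) hold, fix $\delta\in(0,1]$, and let $N=N_n\to\infty$.*

*(i) If $N/n\to0$, then $\sup_{x\in S}|\tilde q_x-q_x|\to0$ in probability.*

*(ii) If $N\log n/n\to0$, then $\int P[|\hat q_x-q_x|>\eta]\,P_X(dx)\to0$ for every $\eta>0$.*

Neither statement assumes that the grid is optimal or that the algorithm converges.

## 4 Summary

For positive Lipschitz densities on convex bodies, constant-gain CLVQ turns any initial grid into a fine one, in any dimension, once $N$ and $n/N$ are large. This gives a joint limit in $N$ and $n$ for the constant-gain version of the CPS16 estimator.

We have not determined the true order of the long-run distortion. Our exponent can be taken arbitrarily close to $\delta/d$, and no grid does better than $2/d$. Closing this gap seems to require showing that the grid points cannot crowd into a set of small volume. Polynomially decreasing gains and the bootstrap modification of CPS16 are not covered.

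## A Proof of Theorem 2.1

We first choose a kernel, then bound the drift of its potential, and finally build the Lyapunov function. Put $\beta=d-\kappa>0$ and $\Lambda_1=\Lambda/\sqrt\delta$. Note that $\kappa<1$. Every density on $S$ with $\Lambda$-Lipschitz logarithm lies between the constants $f_\pm=e^{\pm\Lambda\operatorname{diam}S}/|S|$.

For $\mu>0$, let $W(x)=g(|x|)$ be the Bessel kernel, whose Fourier transform is $(\mu^2+|\omega|^2)^{-\kappa/2}$. Then $g(t)$ is a positive multiple of $t^{-\beta/2}K_{\beta/2}(\mu t)$, where $K_\nu$ is the modified Bessel function of the second kind (Aronszajn and Smith, 1961). It follows that

$$g''+\frac{\beta+1}{t}g'=\mu^2g,\qquad -\frac{g'(t)}{g(t)}=\mu\frac{K_{\beta/2+1}(\mu t)}{K_{\beta/2}(\mu t)}.\tag{A.1}$$

In particular, $g$ is positive, decreasing and convex. On bounded intervals, $g(t)\asymp t^{-\beta}$ and $|g'(t)|\asymp t^{-\beta-1}$. Both functions decay exponentially at infinity.

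**Lemma A.1.** *(i) One can choose $\mu$ so that, for all $t>0$,*

$$g''(t)+\Big(\frac{d+1-\delta}{t}+\Lambda_1\Big)g'(t)\ge\frac{\delta-\kappa}{2t}|g'(t)|.\tag{A.2}$$

*(ii) Let $\sigma\ge0$ be a bounded function with compact support, and let $\lambda\ge0$. If $W*\sigma\le\lambda$ almost everywhere on $\{\sigma>0\}$, then $W*\sigma\le\lambda$ everywhere.*

**Proof.** (i) By (A.1), the left-hand side of (A.2) equals

$$\mu^2g+\Big(\frac{\delta-\kappa}{t}-\Lambda_1\Big)|g'|.$$

This proves the claim for $t\le t_0:=(\delta-\kappa)/(2\Lambda_1)$. The ratio $K_{\beta/2+1}/K_{\beta/2}$ is bounded on $[1,\infty)$, say by $C_\beta$. If $\mu\ge\max(1/t_0,C_\beta\Lambda_1)$, then $\Lambda_1|g'|\le\mu^2g$ for $t\ge t_0$, which covers the remaining values of $t$.

(ii) This is the classical maximum principle, and we recall its Dirichlet-form proof. Let $p_\tau$ be the heat kernel, with Fourier transform $e^{-\tau|\omega|^2}$. The inner product on $H^{\kappa/2}(\mathbb R^d)$ with symbol $(\mu^2+|\omega|^2)^{\kappa/2}$ is

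$$\mathcal E(U,v)=c_\kappa\int_0^\infty\big\langle U-e^{-\mu^2\tau}p_\tau*U,\ v\big\rangle\,\tau^{-1-\kappa/2}\,d\tau,$$

where $\langle\cdot,\cdot\rangle$ is the $L^2$ product. The function $U=W*\sigma$ is continuous and belongs to $H^{\kappa/2}$, and so does $v=(U-\lambda)_+$. By assumption, $\mathcal E(U,v)=\langle\sigma,v\rangle=0$. The function $U-v$ is at most $\lambda$ everywhere and equals $\lambda$ on $\{v>0\}$, so $\mathcal E(U-v,v)\ge0$. Thus $\mathcal E(v,v)\le0$ and $v=0$. $\square$

Fix such a $\mu$. For $\ell\in(0,1]$, let $h(x)=g(|x|+2\ell)$.

In the next lemmas, *one step* from a grid $\gamma$ means the following. The stimulus $\xi$ has a density $f$ on $S$ with $\Lambda$-Lipschitz logarithm, and the gain is some $\delta_*\in[\delta,1]$. The winning point $x$ moves to $x^+=x+\delta_*(\xi-x)$, which gives the grid $\gamma^+$.

**Lemma A.2.** *For any grid $\gamma$ and any component $z$ of $\gamma$, one step satisfies*

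$$\mathrm E[h(x^+-z)-h(x-z)]\le C\ell^\kappa-c\int_S\frac{e(\xi)}{(\ell+|\xi-z|)^{\beta+2}}\,d\xi.$$

**Proof.** Take $z=0$. Write $h(x)=\psi(|x|^2)$, where $\psi(s)=g(\sqrt s+2\ell)$. The function

$$w(s)=-\psi'(s)=\frac{|g'(\sqrt s+2\ell)|}{2\sqrt s}$$

is positive and decreasing, so $\psi$ is convex.

For $\xi\ne0$, put $r=|\xi|$, $v=\xi-x$, $e=e(\xi)=|v|^2$ and $\theta=1-\delta_*$. For $0\le a\le e$, put $s_a=r^2-\theta a$. Since the origin is a grid point, $e\le r^2$. Hence

$$\delta r^2\le s_a\le r^2.\tag{A.3}$$

Expanding squares gives

$$|x^+|^2=\theta|x|^2+\delta_*s_e,\qquad |x|^2-s_e=(2-\delta_*)e-2\,\xi\cdot v.$$

Two applications of the convexity of $\psi$ then yield

$$h(x^+)-h(x)\le\delta_*\big(\psi(s_e)-\psi(|x|^2)\big)\le\delta_*w(s_e)\big((2-\delta_*)e-2\,\xi\cdot v\big).\tag{A.4}$$

The factor $w(s_e)$ is continuous across cell boundaries, which allows an integration by parts over all of $S$. Let $H(\xi)=\int_0^{e}w(s_a)\,da\ge0$. This function is locally Lipschitz away from the origin and is $O(r)$ near it. Since $\nabla e=2v$ almost everywhere,

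$$\operatorname{div}(fH\xi)=f\Big((d+\xi\cdot\nabla\log f)H+2w(s_e)\,\xi\cdot v+2r^2\int_0^ew'(s_a)\,da\Big).$$

All these terms are bounded near the origin. Because $S$ is convex and contains the origin, the outward flux of $fH\xi$ through $\partial S$ is nonnegative. Therefore

$$-2\int_Sw(s_e)\,\xi\cdot v\,f\,d\xi\le\int_S\int_0^e\big((d+\Lambda r)w(s_a)+2r^2w'(s_a)\big)\,da\,f\,d\xi.\tag{A.5}$$

We also have

$$e\,w(s_e)=\int_0^e\big(w(s_a)-\theta a\,w'(s_a)\big)\,da.\tag{A.6}$$

Integrate (A.4) against $f$ and insert (A.5) and (A.6). The coefficient of $w'(s_a)\le0$ is $2r^2-(2-\delta_*)\theta a$, which is at least $2s_a$. By (A.3), $\Lambda r\le\Lambda_1\sqrt{s_a}$. We obtain

$$\mathrm E[h(x^+)-h(x)]\le\delta_*\int_S\int_0^eB(s_a)\,da\,f\,d\xi,\tag{A.7}$$

where $B(s)=(d+2-\delta+\Lambda_1\sqrt s)\,w(s)+2s\,w'(s)$.

With $t=\sqrt s$ and $T=t+2\ell$, inequality (A.2) at $T$ gives

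$$B(s)=-\frac12\Big(g''(T)+\Big(\frac{d+1-\delta}{t}+\Lambda_1\Big)g'(T)\Big)\le-\frac{|g'(T)|}{2T}\Big(\frac{\delta-\kappa}{2}-\frac{2(d+1)\ell}{t}\Big).$$

In view of (A.3), this implies

$$B(s_a)\le\Big(\frac{C\ell}{r}-c\Big)(\ell+r)^{-\beta-2}.$$

Since $e\le r^2$ and $\kappa<1$, the positive term contributes at most $C\ell\int_0^\infty(\ell+r)^{\kappa-2}dr\le C\ell^\kappa$ to (A.7). The negative term gives the stated integral. $\square$

The total pair energy of the grid can be as large as $N^2\ell^{-\beta}$, so it would give a bound only over time intervals that grow with $N$. We use instead the least energy of a part of the grid. This is a constrained equilibrium problem of the kind introduced by Rakhmanov (1996).

Let $k=\ell^{-d}$ and assume $N\ge2k$. Let $b_x$ be the uniform probability density on the ball $B(x,\ell)$. Choose $C_0$, independent of $\ell$, such that

$$W*b_x\le M:=C_0\ell^{-\beta}=C_0k\ell^\kappa.$$

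With $\varrho=\sum_ib_{x_i}$, define

$$V(\gamma)=\min_{0\le\sigma\le\varrho}\Big\{\frac12\langle\sigma,W*\sigma\rangle+\frac{3M}{2}\Big(2k-\int\sigma\Big)^2\Big\}.$$

The functional is convex and continuous on a closed bounded convex subset of $L^2$, so the minimum is attained. Taking $\sigma=0$ shows that $0\le V\le6Mk^2$.

**Lemma A.3.** *If $N\ge2k$, one step from any grid satisfies*

$$|V(\gamma^+)-V(\gamma)|\le Ck^2\ell^\kappa,\qquad \mathrm E[V(\gamma^+)-V(\gamma)]\le k\big(C\ell^\kappa-cD(\gamma)\big).$$

**Proof.** Let $\sigma$ be a minimizer for $\gamma$. Put $U=W*\sigma$ and $\lambda=3M(2k-\int\sigma)$. The first-order conditions state that, almost everywhere,

$$U\le\lambda\ \text{ on }\{\sigma>0\},\qquad U\ge\lambda\ \text{ on }\{\sigma<\varrho\}.$$

The second condition excludes $\sigma=0$. The first then gives $\lambda>0$, that is, $\int\sigma<2k$. By Lemma A.1(ii),

$$U=\lambda\quad\text{almost everywhere on }\{\sigma<\varrho\}.\tag{A.8}$$

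Consequently,

$$\lambda\Big(N-\int\sigma\Big)=\langle U,\varrho-\sigma\rangle\le\langle\sigma,W*\varrho\rangle\le NM\int\sigma.$$

If $\int\sigma<k$, the left-hand side would exceed $3MkN/2$, which is impossible. Hence

$$k\le\int\sigma\le2k.\tag{A.9}$$

Now replace a component $x$ by an arbitrary point $x^+\in S$. Put $\tau=\min(\sigma,b_x)$. Since $0\le\sigma-\tau\le\varrho-b_x$, the function $\sigma-\tau+b_{x^+}$ is admissible for the new grid. Expand the quadratic functional around $\sigma$. The second-order terms are at most $M+3M/2$, so

$$V(\gamma^+)-V(\gamma)\le\langle U-\lambda,\ b_{x^+}-\tau\rangle+3M.$$

Wherever $\tau\ne b_x$, we have $\sigma<b_x\le\varrho$. By (A.8), we may thus replace $\tau$ by $b_x$. This gives

$$V(\gamma^+)-V(\gamma)\le\int\big(W*b_z(x^+)-W*b_z(x)\big)\,\sigma(z)\,dz+3M.\tag{A.10}$$

The right-hand side is at most $(2k+3)M$. Exchanging the two grids gives the first claim.

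For the second claim, fix $z$ with $\sigma(z)>0$, and choose a component $z^*$ of $\gamma$ with $|z-z^*|\le\ell$. Since $g$ is decreasing, the function $\phi=W*b_z-h(\cdot-z^*)$ is nonnegative. Since $g$ is convex,

$$\int_{\mathbb R^d}\phi=\int_{\mathbb R^d}\big(g(|y|)-g(|y|+2\ell)\big)dy\le\int_{|y|\le\ell}g(|y|)\,dy+2\ell\int_{|y|>\ell}|g'(|y|)|\,dy\le C\ell^\kappa.$$

On each nonempty cell, the map $\xi\mapsto x^+$ is a homothety of ratio $\delta_*$ into the closure of that cell. These closures overlap in null sets. So $x^+$ has a density bounded by $f_+\delta^{-d}$, and $\mathrm E[\phi(x^+)]\le C\ell^\kappa$. As $\phi(x)\ge0$, Lemma A.2 gives

$$\mathrm E[W*b_z(x^+)-W*b_z(x)]\le\mathrm E[h(x^+-z^*)-h(x-z^*)]+C\ell^\kappa\le C\ell^\kappa-cD(\gamma).$$

Insert this in (A.10), and use (A.9) and $M=C_0k\ell^\kappa$. $\square$

**Proof of Theorem 2.1.** Let $k=\min\big(N/2,\sqrt{n/(1+y)}\big)$. If $k<1$, the claim follows from $D\le(\operatorname{diam}S)^2$. Otherwise, put $\ell=k^{-1/d}$. The function $V$ does not involve the density of the stimulus, so Lemma A.3 applies at every step, conditionally on the past. Summing over the steps and using $V\ge0$, we get

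$$ck\sum_{t=0}^{n-1}D(\gamma^t)\le Cnk\ell^\kappa+V(\gamma^0)+Z_n,$$

where $(Z_t)$ is a martingale started at zero, with increments bounded by $Ck^2\ell^\kappa$. By the Azuma–Hoeffding inequality, $Z_n\le Ck^2\ell^\kappa\sqrt{ny}$ with probability at least $1-e^{-y}$. Also, $V(\gamma^0)\le Ck^3\ell^\kappa$. On that event,

$$\frac1n\sum_{t=0}^{n-1}D(\gamma^t)\le C\ell^\kappa\Big(1+\frac{k^2}{n}+k\sqrt{\frac yn}\Big)\le Ck^{-\kappa/d}.\qquad\square$$

## B Proofs of Theorems 2.2 and 2.3

Here the gain is $\delta$ and the stimuli are independent with law $P_X$. Let $\Pi$ be the transition kernel of $(\gamma^t)$. To pass from time averages to a fixed time, we show that two steps can imitate one. Such an overlap between consecutive powers of a kernel is the mechanism behind the zero-two law of Ornstein and Sucheston (1970).

**Lemma B.1.** *There is a sub-Markov kernel $Q$ with $Q\le\Pi$, $Q\le\Pi^2$ and $Q(\gamma,S^N)=\varepsilon:=c/N$ for every $\gamma$.*

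**Proof.** Cover $\mathbb R^d$ by finitely many closed convex cones, in each of which any two vectors make an angle of at most $\pi/3$. For each nonempty cell, intersect $\overline{C_i}-x_i$ with the first cone that maximizes the volume of the intersection. This gives a convex set $A_i$ containing the origin, with $|A_i|\ge c|C_i|$.

Let $E_i$ be the event that $\xi^1=x_i+v_1$ and $\xi^2=x_i+v_2$, with $v_1,v_2\in A_i/2$ and $|v_1|\le|v_2|$. These events are almost surely disjoint. Their total probability is at least $c\sum_i|C_i|^2\ge c|S|^2/N$.

On $E_i$, the $i$th point almost surely wins the first stimulus. The angle condition gives $|v_2-\delta v_1|\le|v_2|$, so it also wins the second. It ends at $x_i+\delta v$, where

$$v=(1-\delta)v_1+v_2\in A_i.$$

This is the outcome of a single step with stimulus $x_i+v$. Conditioning on $v_1$ shows that the law of $x_i+v$, restricted to $E_i$, has a density at most $f_+$ and is carried by $\overline{C_i}$.

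Hence the law $Q_0(\gamma,\cdot)$ of $\gamma^2$, restricted to $\bigcup_iE_i$, satisfies $Q_0\le\Pi^2$ and $Q_0\le(f_+/f_-)\Pi$. Scaling $Q_0$ down gives $Q$. $\square$

**Lemma B.2.** *Let $F\ge0$ be bounded and measurable on $S^N$, and assume that $p:=\lfloor\sqrt{\varepsilon n/4}\rfloor\ge1$. Then*

$$\mathrm E[F(\gamma^n)]\le\frac Cp\sum_{t=n-p}^{n+p}\mathrm E[F(\gamma^t)]+\frac{CN}{n}\sup F.$$

**Proof.** Let $Z$ be binomial with parameters $J\ge p^2$ and $1/2$. For every integer $a$,

$$P[Z=a]\le\frac Cp\,P[|Z-a|\le p].\tag{B.1}$$

To see this, we may assume $0\le a\le J$. If $|a-J/2|>p$, each of the next $p$ values towards $J/2$ is at least as likely as $a$. Otherwise, all values in $[0,J]$ within $p$ of $a$ have probability of order $J^{-1/2}$, and there are at least $p$ of them.

Let $T_0=0$, and let the increments $T_{j+1}-T_j$ be independent, uniform on $\{1,2\}$ and independent of the chain. Mark a transition of duration $a$ from $\gamma^{T_j}$ to $\gamma^{T_{j+1}}$ with probability

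$$\frac{dQ(\gamma^{T_j},\cdot)}{d\Pi^a(\gamma^{T_j},\cdot)}\big(\gamma^{T_{j+1}}\big).$$

Given the past, a marked transition of either duration has kernel $Q/2$. This has two consequences. First, the marks are independent Bernoulli variables with parameter $\varepsilon$. Second, let $\mathcal G$ be generated by the states $\gamma^{T_j}$, the marks and the unmarked durations. Given $\mathcal G$, the marked durations are independent and uniform on $\{1,2\}$. So, given $\mathcal G$, the time $T_j$ is an integer shift of a binomial variable with parameters $J_j$ and $1/2$, where $J_j$ counts the marks among the first $j$ transitions.

Let $\Omega=\{J_{\lceil n/2\rceil}\ge\varepsilon n/4\}\in\mathcal G$. Chebyshev's inequality gives $P[\Omega^c]\le8/(\varepsilon n)$. The sequence $(T_j)$ misses $n$ only by jumping from $n-1$ to $n+1$, so it hits $n$ with probability at least $1/2$. Moreover, $T_j=n$ requires $j\ge n/2$. Conditioning on $\mathcal G$ and applying (B.1) on $\Omega$, we obtain

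$$\frac12\mathrm E[F(\gamma^n)]\le\mathrm E\Big[\sum_jF(\gamma^{T_j})\mathbb 1_{T_j=n}\Big]\le\frac Cp\,\mathrm E\Big[\sum_jF(\gamma^{T_j})\mathbb 1_{|T_j-n|\le p}\Big]+\frac{8\sup F}{\varepsilon n}.$$

The $T_j$ are distinct, so the result follows. $\square$

**Proof of Theorem 2.2.** If $\varepsilon n<4$, then $N/n\ge c$ and the bound is trivial. Otherwise, $p\ge c\sqrt{n/N}$. Apply Theorem 2.1 from time $n-p$ and integrate its tail bound. This gives

$$\frac1{2p+1}\sum_{t=n-p}^{n+p}\mathrm E[D(\gamma^t)]\le C\Big(\frac1N+\frac1{\sqrt p}\Big)^{\kappa/d}.$$

Lemma B.2 with $F=D$ yields the first statement. For the second, integrate over $\gamma^0\sim\nu$ and let $n\to\infty$. $\square$

**Proof of Theorem 2.3.** Take $\ell=N^{-1/d}$, so that $h(0)\le CN\ell^\kappa$. Put $V_1(\gamma)=\sum_{i,j}h(x_i-x_j)$, which lies in $[0,CN^3\ell^\kappa]$. In one step, $V_1$ changes by

$$2\sum_{j=1}^N\big(h(x^+-x_j)-h(x-x_j)\big)+2\big(h(0)-h(x^+-x)\big).$$

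By Lemma A.2, the expected change is at most $CN\ell^\kappa-c\sum_jI_j$, where $I_j$ is the integral in that lemma for $z=x_j$.

Suppose that $R_j\ge\ell$, and pick $\xi_0\in\overline{C_j}$ with $|\xi_0-x_j|=R_j$. Then $e\ge R_j^2/4$ on $B(\xi_0,R_j/2)\cap S$, so $I_j\ge cR_j^\kappa$. In all cases, therefore, $R_j^\kappa\le\ell^\kappa+CI_j$.

Let $F=N^{-1}\sum_jR_j^\kappa$. Summing the drift inequality gives

$$\frac1{2p+1}\sum_{t=n-p}^{n+p}\mathrm E[F(\gamma^t)]\le C\ell^\kappa\Big(1+\frac{N^2}{2p+1}\Big).$$

Now let $n\ge N^5$. If $\varepsilon n<4$, then $N$ is bounded and there is nothing to prove. Otherwise, $p\ge cN^2$ and $N/n\le\ell^\kappa$, so Lemma B.2 gives $\mathrm E[F(\gamma^n)]\le C\ell^\kappa$. $\square$

## C Proof of Theorem 3.1

We need one lemma, which ensures that cells with few observations carry little mass although the grid depends on the sample.

**Lemma C.1.** *Assume that $N\log n/n\to0$ and fix $K$. Let $A_n$ be the union of the cells of the final grid that contain fewer than $K$ of the $X_i$. Then $P_X(A_n)\to0$ in probability.*

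**Proof.** The allocation of $2n$ given points to cells is determined by the signs of at most $2nN^2$ quadratic polynomials in the $Nd$ coordinates of the grid. A family of $J\ge s$ quadratic polynomials in $s$ variables has at most $(CJ/s)^s$ sign patterns, zeros included (Warren, 1968; Pollack and Roy, 1993). So the class of all unions of cells of $N$-point grids has shatter coefficient at most $\exp(CN\log n)$ on $2n$ points.

By the inequality of Vapnik and Chervonenkis (1971), the largest difference between the empirical measure and $P_X$ over this class is $O_P(\sqrt{N\log n/n})$. The empirical mass of $A_n$ is at most $KN/n$, which proves the result. $\square$

**Proof of Theorem 3.1.** Condition on the initial grid and on the first $\lfloor n/2\rfloor$ covariates, and apply Theorem 2.2 to the remaining steps. Together with (2.1), this shows that the largest cell diameter tends to zero in probability.

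Under Assumption (B), $G_q(x)$ is jointly continuous, and convex in $q$. Fix $\eta>0$, and let $B_x$ be the closed ball of radius $\eta/2$ about $q_x$. By uniqueness,

$$\Delta_x:=\min_{q\in\partial B_x}G_q(x)-G_{q_x}(x)>0.$$

Any convex function that is uniformly closer than $\Delta_x/2$ to $G_\cdot(x)$ on $B_x$ has a minimizer, and all its minimizers lie in $B_x$.

Each $x$ has an open neighborhood $O_x$ in $S$ such that $\sup_{q\in B_x}|G_q(z)-G_q(x)|\le\Delta_x/4$ for $z\in O_x$. In particular, $q_z\in B_x$ for such $z$. Take a finite subcover of $S$. By the Lebesgue number lemma, with probability tending to one, every cell lies in some member of this subcover.

(i) If $C(z)\subset O_x$, the average of $G_q$ over $C(z)$ is within $\Delta_x/4$ of $G_q(x)$ on $B_x$. Thus $\tilde q_z$ and $q_z$ both lie in $B_x$, and $|\tilde q_z-q_z|\le\eta$.

(ii) Given the covariates and the initial grid, the responses are independent. Their laws belong to a compact set for the Wasserstein distance of order one, hence are uniformly integrable. Moreover,

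$$|L(q_1,y)-L(q_2,y)|\le(1+|y|)\,|q_1-q_2|.$$

Suppose that $C(z)\subset O_x$ contains at least $K$ observations. Apply the weak law for uniformly integrable independent variables on a finite net of $B_x$. It shows that the average loss over $C(z)$ is uniformly closer than $\Delta_x/4$ to its conditional mean on $B_x$, except with conditional probability at most $\epsilon_K$. Here $\epsilon_K\to0$ as $K\to\infty$, and $\epsilon_K$ does not depend on $n$, $z$ or the member of the subcover. Outside this exceptional event, $\hat q_z$ and $q_z$ both lie in $B_x$. Therefore

$$\int P[|\hat q_z-q_z|>\eta]\,P_X(dz)\le o(1)+\mathrm E[P_X(A_n)]+\epsilon_K.$$

Let $n\to\infty$, using Lemma C.1, and then let $K\to\infty$. $\square$
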